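# Exact Conditions for Fault-Tolerant Spacecraft Attitude Tracking Under Arbitrarily Switching Actuator Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude tracking of a rigid spacecraft is considered when the set of working thruster pairs switches arbitrarily within a given family and the command torques are not limited a priori. For every inertia, we determine the families that permit arbitrarily accurate pointing under disturbance torques. Apart from nongeneric cases, which are also classified, each failure must leave two independent torques, and one torque axis must survive all failures. If the conditions fail, no causal controller can guarantee bounded rates and a pointing error below a positive constant, however small the disturbance, even with exact states and exact fault diagnosis. If they hold on a compact set of inertias, a single controller without diagnosis works globally with any observer whose errors are bounded and whose ultimate attitude error is below 180 deg. Its ultimate attitude error exceeds the observer's bound by at most a prescribed margin. In particular, three thruster pairs along the principal axes cannot guarantee an error below 4 deg against an intermittent single failure. Three coplanar, pairwise nonparallel pairs tolerate this failure on every body with distinct principal moments.

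**Index Terms:** Attitude control, fault-tolerant control, switched systems, underactuated spacecraft.

## I. Introduction

Fault-tolerant attitude control is usually developed for a spacecraft that stays fully actuated. Under this assumption, Cai et al. [1] obtained tracking without fault diagnosis, and Shen et al. [2] allocated torques using imprecise health estimates. Building on de Ruiter's analysis [3], Gui [4] showed that a sliding mode controller can be combined with any observer having ultimately bounded errors, and computed bounds on the steady-state tracking error. The actuator health in [4] may vary arbitrarily fast, but three independent torques and a sufficiently accurate diagnosis are required at every instant.

Full actuation is not needed for a fixed, known failure. Crouch [5] characterized controllability with two torques, and stabilizing laws were given in [6]–[8]. Approximate tracking by oscillatory inputs was developed in [9], and [10] treated two momentum-exchange actuators. Thruster layouts that account for underactuated operation were optimized in [11]. Actuator gains that vanish intermittently were considered in [12], where they are smooth and known to the controller. These results do not decide which failures can be tolerated when the failed actuators change unpredictably.

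This paper answers that question for the fault model of [4], with a necessary and sufficient condition valid for every inertia and thruster layout. Controllability of each failure mode turns out to be neither sufficient nor necessary. The main requirement is a torque axis common to all modes. Necessity is proved against controllers that know the state, the inertia, and the current fault. Sufficiency is proved with a controller that uses only state estimates and a compact set containing the inertia. Thus diagnosis does not enlarge the class of tolerable faults.

Several ingredients are classical: the allocation by $D^T$ [1], aiming at the nearest point of a moving set [13], torque generation through quadratic velocity terms [5], [9], and switching through a finite list of candidate controllers [14]. The new elements are a failure sequence that amplifies the angular momentum geometrically, and a construction of moving polytopes that the momentum can follow under all admissible failures at once.

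Section II formulates the problem. Section III gives the conditions, the controller, and the stability analysis. Section IV applies the results to specific layouts, and Section V concludes.

*Notations:* The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Unit quaternions are $Q=[q_0,q^T]^T\in\mathbb S^3$, with product $\otimes$ and identity $\mathbf 1$. For $a\in\mathbb R^3$, $\exp(a)=[\cos\|a\|,\ a^T\sin\|a\|/\|a\|]^T$. A body is *triaxial* if its principal moments are distinct. The letter $C$ denotes positive constants that may change between occurrences.

## II. Problem Formulation

### A. Equations of Attitude Motion

Let $J=J^T>0$ be the inertia, $\omega$ the angular velocity, and $h=J\omega$. With $m$ thruster pairs, the motion obeys

$$\dot Q=\tfrac12 Q\otimes[0,\omega^T]^T, \tag{1}$$

$$\dot h=f(h)+DE(t)\tau_u+\tau_d,\qquad f(h)=h\times J^{-1}h. \tag{2}$$

Here $D=[d_1,\dots,d_m]$ collects the unit torque directions, $\tau_u\in\mathbb R^m$ is the command, $\tau_d$ is the disturbance, and $E=\mathrm{diag}(e_1,\dots,e_m)$ collects the health indicators $e_i\in[0,1]$. Differentiating $Q_1\otimes Q_2^{-1}$ shows that two solutions of (1) satisfy

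$$\|Q_1(t)-Q_2(t)\|\le\|Q_1(0)-Q_2(0)\|+\tfrac12\int_0^t\|\omega_1-\omega_2\|. \tag{3}$$

The reference $(Q_d,\omega_d)$ also obeys (1). The tracking errors are $Q_e=Q_d^{-1}\otimes Q=[q_{e0},q_e^T]^T$ and $\omega_e=\omega-\bar\omega_d$, where $\bar\omega_d$ is $\omega_d$ expressed in the body frame.

### B. Observer-Based Fault-Tolerant Control Problem

A *fault family* $\mathcal F$ is a nonempty collection of subsets of $\{1,\dots,m\}$. Each $S\in\mathcal F$ lists the pairs that survive one failure mode. Fix $\mu\in(0,1]$.

**Assumption 2.1:** $E$ is measurable, and for almost every $t$ there is an $S\in\mathcal F$ such that $e_i(t)\ge\mu$ for all $i\in S$. Such an $E$ is called *admissible*.

**Assumption 2.2:** $\tau_d$ and $\omega_d$ are measurable, with $\|\tau_d\|\le\rho_d$ and $\|\omega_d\|\le\rho_v$.

The next assumption is the observer model of [4].

**Assumption 2.3:** The estimates are $\hat Q=Q\otimes\tilde Q^{-1}$ and $\hat\omega=\omega+\tilde\omega$. The errors $\tilde Q$ and $\tilde\omega$ are continuous and bounded on $[0,\infty)$, with $\limsup_{t\to\infty}\|\tilde q\|\le\rho_q<1$ and $\limsup_{t\to\infty}\|\tilde\omega\|\le\rho_w$.

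To prove impossibility, we allow controllers far more information than this. For a fixed $J$ and initial state, a *causal strategy* assigns to each permitted pair $(E,\tau_d)$ a solution of (1)–(2) on $[0,\infty)$ with locally integrable $\tau_u$. The state on $[0,t]$ must depend only on $(E,\tau_d)$ on $[0,t)$. This includes every well-posed feedback that uses the exact state and the current values of $E$ and $\tau_d$.

**Definition 2.1:** $\mathcal F$ is *tolerable* for $J$ if, for every $\varepsilon>0$, there exist $\rho_d>0$, an initial state, and a causal strategy such that $\omega$ is bounded and $\limsup_{t\to\infty}\|q\|\le\varepsilon$ for every admissible $E$ and every $\|\tau_d\|\le\rho_d$.

A plane through the origin is *circular* if $h^TJ^{-1}h$ is a constant multiple of $\|h\|^2$ on it. Two torques give a controllable spacecraft exactly when their plane is not circular [5]. The following elementary facts are verified in Appendix A.

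**Lemma 2.1:** Let $\nu$ and $w$ be unit vectors.

(a) On the plane $\nu^\perp$, the form $\nu^Tf$ vanishes if the plane is circular and takes both signs otherwise.

(b) If $w$ is a principal axis, there is a linear map $A$ such that $\nu^Tf(z+vw)=v\,\nu^TAz$ for all $\nu,z\perp w$ and $v\in\mathbb R$.

(c) A triaxial body has exactly two circular planes. The only principal axis in either is the intermediate axis $w_2$, and its normal satisfies $\nu^Tf(h)=\alpha(w_2^Th)(\nu^Th)$ for some $\alpha\ne0$. For any other body, the circular planes are those normal to a symmetry axis $\nu$, and $\nu^Tf\equiv0$.

## III. Main Results

### A. Conditions for Fault Tolerance

Define

$$\mathcal V_S=\mathrm{span}\{d_i:i\in S\},\qquad \mathcal W=\bigcap_{S\in\mathcal F}\mathcal V_S .$$

Let $\mathcal N$ be the finite set of unit normals, with both signs, of those $\mathcal V_S$ that are planes.

**Theorem 3.1:** $\mathcal F$ is tolerable for $J$ if and only if the following conditions hold.

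- **(C1)** $\dim\mathcal V_S\ge2$ for every $S\in\mathcal F$.
- **(C2)** $\mathcal W\ne\{0\}$.
- **(C3)** If some $\mathcal V_S$ is a circular plane, then the body is triaxial, $\mathcal W$ contains the intermediate principal axis, and the other circular plane is not among the $\mathcal V_S$.

For a given layout, no $\mathcal V_S$ is a circular plane for an open dense set of inertias, and (C3) is then vacuous.

*Proof:* Sufficiency follows from Theorem 3.2 below with exact estimates. We prove necessity.

For $\nu\in\mathcal N$, *mode* $\nu$ means that $\tau_d=\rho_d\nu$ and that $e_i$ is the indicator of a set $S$ with $\mathcal V_S=\nu^\perp$. In this mode,

$$\nu^T\dot h=\nu^Tf(h)+\rho_d. \tag{4}$$

If a circular plane occurs and the body is not triaxial, (4) and Lemma 2.1(c) make $h$ unbounded.

For every other violation, we find $\varepsilon>0$, depending only on $J,D,\mathcal F$, with this property: against any causal strategy, any finite history of $(E,\tau_d)$ can be continued until $\|q\|>\varepsilon$. Repeating the continuation after pauses of unit length gives $\limsup\|q\|\ge\varepsilon$, so $\mathcal F$ is not tolerable.

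Suppose instead that every continuation of some history keeps $\|q\|\le\varepsilon$. Changing the sign of $Q$ if necessary, assume $q_0>0$ from then on. The constants below depend only on $J,D,\mathcal F$.

*Step 1) Local Coordinates:* Given three independent vectors $\nu_i$, put $p_i=\nu_i^Th$ and $y_i=2\nu_i^TJq$. Then (1) gives

$$y=O(\varepsilon),\qquad \dot y=p+O(\varepsilon\|p\|). \tag{5}$$

Given only two independent vectors $\nu_1,\nu_2$, let $w$ be a unit vector normal to both. Write $h=p_1z_1+p_2z_2+vw$, where $z_1,z_2$ is the dual basis in $w^\perp$. Define coordinates $(y,\psi)$ near $\mathbf 1$ by

$$Q=\exp\big(\tfrac12J^{-1}(y_1z_1+y_2z_2)\big)\otimes\exp\big(\tfrac12\psi J^{-1}w\big).$$

The map $(p,v)\mapsto(\dot y,\dot\psi)$ is linear, depends smoothly on $Q$, and is the identity at $\mathbf 1$. It sends $(0,v)$ to $(0,v)$ at every $Q$. Hence (5) holds again, and

$$\psi=O(\varepsilon),\qquad\dot\psi=v+O(\varepsilon\|p\|). \tag{6}$$

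*Step 2) Violation of (C1):* Let $\mathcal V_S\subset\mathrm{span}\{w\}$. Choose an orthonormal basis $\nu_1,\nu_2$ of $w^\perp$ with $f(w)=g\nu_1$ and $g\ge0$. Keep only $S$ working and apply $\tau_d=\rho_d\nu_1$. With $\iota=[1,0]^T$ and a constant matrix $\bar A$,

$$\dot p=(gv^2+\rho_d)\iota+v\bar Ap+O(\|p\|^2).$$

Consider $U=(\iota+\varepsilon^{-1/2}y)^Te^{-\psi\bar A}p$. By (6), differentiating the exponential cancels $v\bar Ap$ up to $O(\|p\|^2)$. Therefore

$$\dot U=\big(\varepsilon^{-1/2}+O(1)\big)\|p\|^2+\big(1+O(\sqrt\varepsilon)\big)(gv^2+\rho_d).$$

For small $\varepsilon$ we have $|U|\le2\|p\|$ and $\dot U\ge U^2+\rho_d/2$. Thus $U$ escapes in finite time, a contradiction.

*Step 3) The Failure Sequence:* Now let (C1) hold. One of three cases occurs, and in each we select a set $\mathcal M\subset\mathcal N$.

(i) (C2) fails. Then $\mathcal N$ contains three independent vectors. Take $\mathcal M=\{\pm\nu_1,\pm\nu_2,\pm\nu_3\}$.

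(ii) The body is triaxial and both circular planes occur. Take their normals, $\mathcal M=\{\pm\nu_1,\pm\nu_2\}$.

(iii) The body is triaxial, a circular plane $\nu_1^\perp$ occurs, and another plane $\nu_2^\perp$ in the family omits the intermediate axis. Their common axis $w$ is not principal, so $f(w)\ne0$. Since $f(w)$ is normal to $w$ and $\nu_1$, we can choose the sign of $\nu_2$ so that $\nu_2^Tf(w)>0$. Take $\mathcal M=\{\pm\nu_1,\nu_2\}$.

Use the corresponding coordinates from Step 1, and put $H=\max_{\nu\in\mathcal M}\nu^Th\ge|p_1|$. In mode $\nu_1$, $H$ cannot vanish on an interval, because $H=0$ implies $\nu_1^Tf(h)=0$ and hence $\dot p_1=\rho_d$. We may therefore start with $H>0$.

A *phase* starting at $t_0$ applies a mode $\nu\in\mathcal M$ with $\nu^Th(t_0)=H(t_0)$. Write $\sigma=\nu^Th$. The phase ends, and the next begins, when $H$ first reaches $2\sigma$.

*Step 4) Growth of the Momentum:* During a phase, as long as $\sigma\ge0$, the vector $p$ lies in the closed convex cone defined by $\sigma\ge0$ and $H\le2\sigma$. In all three cases this cone contains no line. Hence some fixed vector $\zeta$ satisfies $\zeta^Tp\ge\|p\|$ on it. For small $\varepsilon$, (5) gives $\zeta^T\dot y\ge\|p\|/2$, and so

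$$\int_{t_0}^t\|p\|\le C\varepsilon. \tag{7}$$

We claim that $\dot\sigma\ge\gamma(t)\sigma$, where $\int_{t_0}^t\gamma\ge-C\varepsilon$. In case (i), $\nu^Tf\ge-C\|p\|^2$ and $\|p\|\le C\sigma$, so $\gamma=-C\|p\|$ works. The same two inequalities hold for $\nu=\nu_2$ in case (iii), the first by completing the square in $v$. In the remaining cases $\nu^\perp$ is circular, and we take $\gamma=\alpha w_2^Th$. This is linear in $(p,v)$, so its integral is $O(\varepsilon)$ by (6) and (7).

For small $\varepsilon$, it follows that $\sigma\ge\frac34H(t_0)$ throughout the phase. By (7), the phase ends at a time $t_1$ with

$$t_1-t_0\le C\varepsilon/H(t_0),\qquad H(t_1)\ge\tfrac32H(t_0). \tag{8}$$

The durations of successive phases are therefore summable, while $H\to\infty$. Extend the resulting signals admissibly beyond the accumulation time. By causality, the solution assigned to them is unbounded on a bounded interval, a contradiction. ∎

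**Remark 3.1:** When (C1) holds and (C2) fails, a torque-limited controller is defeated by a few separated switches. Suppose $\|\tau_u\|\le\bar u$, where $\bar u\ge\rho_d$. By (4), holding one mode eventually gives $H\ge\sqrt{\rho_d}/C$. A completed phase starting at $H=H_0$ lasts at least $H_0/[C(\bar u+H_0^2)]$. Comparison with (8) gives $H_0^2\le\bar u$ for small $\varepsilon$. Thus $\|q\|$ exceeds $\varepsilon$ after $O(1+\log(\bar u/\rho_d))$ switches, spaced at least $\sqrt{\rho_d}/(C\bar u)$ apart.

### B. Control Law Design with Estimated States

The controller confines $h$ to a moving polytope. A *tube* is a finite collection of continuous, piecewise $C^1$ curves $x_j:[0,T]\to\mathbb R^3$, including one curve $x_\nu$ for each $\nu\in\mathcal N$, such that

$$\nu^Tx_\nu>\nu^Tx_j\quad\text{for all } j\ne\nu, \tag{9}$$

$$\nu^T\dot x_\nu\ge\nu^Tf(x_\nu). \tag{10}$$

Let $\mathcal C(t)$ be the convex hull of the $x_j(t)$, and let $\Pi_t$ be the nearest-point projection onto it. By (9), the polytope has a single extreme point in each direction that can lose actuation. By (10), the gyroscopic torque at that point does not carry $h$ beyond the supporting plane.

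**Lemma 3.1:** Assume (C1), $\tau_d=0$, and $h(0)\in\mathcal C(0)$. Under the feedback

$$\tau_u=-KD^T(h-\Pi_th), \tag{11}$$

$\max_{[0,T]}\|h-\Pi_th\|\to0$ as $K\to\infty$, uniformly in $h(0)$ and admissible $E$.

*Proof:* Solutions exist on $[0,T]$, since $h^Tf(h)=0$ and (11) is globally Lipschitz in $h$. The distance $V=\|h-\Pi_th\|$ is absolutely continuous. When $V>0$, write $\Pi_th=\sum\theta_jx_j$ as a convex combination, and put $\xi=(h-\Pi_th)/V$. Only points maximizing $\xi^Tx_j$ have positive weight. Freezing the weights gives an upper bound for $V$ that is exact at the current time. Hence, for almost every such time,

$$\dot V=\xi^T\Big(f(h)-\sum_j\theta_j\dot x_j\Big)-KV\sum_ie_i(d_i^T\xi)^2. \tag{12}$$

Fix a small $\beta>0$. By (9), (10), and compactness, each $\nu\in\mathcal N$ has an open neighborhood of unit vectors $\xi$ for which, at all times, $x_\nu$ is the only maximizer and $\xi^T(f(x_\nu)-\dot x_\nu)\le\beta$. For such $\xi$ and $V\le1$, (12) gives $\dot V\le\beta+\Lambda V$. Here $\Lambda$ is a Lipschitz constant of $f$ on the unit neighborhood of the tube.

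Outside these neighborhoods, (C1) and Assumption 2.1 bound the last sum in (12) below by a positive constant. For large $K$, we then have $\dot V\le0$ whenever $\beta\le V\le1$. Consequently $V\le\beta(1+T)e^{\Lambda T}$. ∎

The next lemma is the main construction. Its proof is in Appendix B.

**Lemma 3.2:** Assume (C1)–(C3). Let $R,\vartheta,\eta>0$ and $\|b\|=1$. There is a tube such that $\mathcal C(0)\supset\{\|h\|\le R\}$, $\mathcal C(T)\subset\{\|h\|\le\eta\}$, and the following holds. For every measurable selection $h(t)\in\mathcal C(t)$, the solution $P$ of (1) with $\omega=J^{-1}h$ and $P(0)=\mathbf 1$ satisfies

$$\max_{[0,T]}\|P-\mathbf 1\|\le\vartheta+\eta,\qquad\|P(T)-\exp(\vartheta b)\|\le\eta.$$

Now let $\mathcal J$ be a compact set of positive definite inertias, each satisfying (C1)–(C3). Given $\varepsilon\in(0,1)$, put $\vartheta=\varepsilon^2/50$. Choose a finite set $\mathcal B$ of unit vectors such that every unit vector is within $\vartheta$ of $\mathcal B$.

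**Lemma 3.3:** There exist $\delta\in(0,1/4]$, inertias $J_1,\dots,J_L$, and feedbacks

$$u_{ib}(t,\hat\omega)=-K_{ib}D^T\big(J_i\hat\omega-\Pi^{ib}_t(J_i\hat\omega)\big),\qquad 0\le t\le T_{ib}\le\vartheta^2/\delta,$$

indexed by $i\le L$ and $b\in\mathcal B$, with the following property. For each $J\in\mathcal J$ there is an index $i$ such that, for every $b$, the feedback $u_{ib}$ gives

$$\|\omega(T_{ib})\|\le\tfrac14,\quad\max_{[0,T_{ib}]}\|P-\mathbf 1\|\le2\vartheta,\quad\|P(T_{ib})-\exp(\vartheta b)\|\le\vartheta^2 \tag{13}$$

whenever $E$ is admissible, $\|\omega(0)\|\le2$, and $\|\tilde\omega\|,\|\tau_d\|\le\delta$. Here $P=Q(0)^{-1}\otimes Q$.

*Proof:* Fix $J_0\in\mathcal J$. For each $b$, apply Lemma 3.2 with $R=2\|J_0\|$ and small $\eta$, and then Lemma 3.1 with large $K$. Comparing $h$ with the selection $\Pi_th$ through (3) gives (13), with a uniform positive margin, for $J=J_0$ and $\tilde\omega=\tau_d=0$.

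The closed-loop vector field is locally Lipschitz in $(\omega,J,\tilde\omega,\tau_d)$, uniformly in $t$ and $E$. Gronwall's inequality, applied to solutions with the same $E$, preserves (13) for $J$ near $J_0$ and small $\tilde\omega,\tau_d$. Cover $\mathcal J$ by finitely many such neighborhoods and take $\delta$ small enough. ∎

**Algorithm 3.1:** Select $\ell_{\min}>0$, and set $t_0=0$ and $i=1$. For $n=0,1,\dots$, perform the following cycle.

1. Put $\ell_n=\max\{\ell_{\min},\|\hat\omega(t_n)\|\}$. Choose $b\in\mathcal B$ minimizing $b^T\hat q_e(t_n)$, where $\hat Q_e=Q_d^{-1}\otimes\hat Q$.
2. Until $t_{n+1}=t_n+T_{ib}/\ell_n$, apply
$$\tau_u(t)=\ell_n^2\,u_{ib}\big(\ell_n(t-t_n),\ \hat\omega(t)/\ell_n\big).$$
Meanwhile compute $\hat P$ by integrating (1) with rate $\hat\omega$ from $\hat P(t_n)=\mathbf 1$.
3. The cycle *passes* if
$$\|\hat\omega(t_{n+1})\|\le\ell_n/2,\quad\max_{[t_n,t_{n+1}]}\|\hat P-\mathbf 1\|\le3\vartheta,\quad\|\hat P(t_{n+1})-\exp(\vartheta b)\|\le2\vartheta^2.$$
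Otherwise it is *rejected*, and $i$ advances cyclically through $1,\dots,L$.

The index $i$ searches over inertias only. Each feedback is designed for the whole fault family, and $E$ is never estimated.

### C. Stability Analysis

**Theorem 3.2:** Let $\mathcal J$ be a compact set of positive definite inertias, each satisfying (C1)–(C3), and let $\varepsilon\in(0,1)$. Under Assumptions 2.1–2.3, apply Algorithm 3.1 with

$$\ell_{\min}>\delta^{-1}\max\{\sqrt{\rho_d},\rho_w,\rho_v\}. \tag{14}$$

For every $J\in\mathcal J$ and every initial state, the solution exists on $[0,\infty)$, $\omega$ and $\tau_u$ are bounded, and the cycle durations have a positive lower bound. Moreover,

$$\limsup_{t\to\infty}\|q_e\|\le\rho_q+\varepsilon,\quad\limsup_{t\to\infty}\|\omega_e\|\le C_*\ell_{\min},\quad\limsup_{t\to\infty}\|\tau_u\|\le C_*\ell_{\min}^2. \tag{15}$$

The constants $\delta$ and $C_*$ depend only on $\varepsilon,\mathcal J,D,\mathcal F,\mu$.

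*Proof:* *Step 1) Boundedness:* Within cycle $n$, use the time $\ell_n(t-t_n)$ and the rate $\omega/\ell_n$. Equations (1)–(2) keep their form, and $E$ remains admissible. The disturbance becomes $\tau_d/\ell_n^2$, of norm at most $\delta$, and the estimation error becomes $\tilde\omega/\ell_n$. The feedbacks have linear growth, so throughout any cycle

$$\|\omega\|\le C\Big(\ell_n+\max_{[t_n,t_{n+1}]}\|\tilde\omega\|\Big). \tag{16}$$

Call a cycle *quiet* if $\|\tilde\omega\|\le\delta\ell_n$ throughout it. In a quiet cycle, $\|\omega(t_n)\|\le2\ell_n$, and (3) gives $\|\hat P-P\|\le\vartheta^2/2$ for $P=Q(t_n)^{-1}\otimes Q$. Let $i_*$ be the index that Lemma 3.3 assigns to the true inertia. By (13), every quiet cycle with $i=i_*$ passes.

Put $\ell_*=\sup\|\tilde\omega\|/\delta$. A passing cycle gives $\ell_{n+1}\le\max\{\ell_{\min},\ell_n/2\}$. By (16), any cycle gives $\ell_{n+1}\le C_0\max\{\ell_n,\ell_*\}$ for a fixed $C_0\ge1$. Among any $L$ successive rejections, one occurs at $i_*$, and that requires $\ell_n<\ell_*$. Therefore

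$$\ell_n\le C_0^L\max\{\ell_0,\ell_*\}\quad\text{for all }n.$$

This proves boundedness and the lower bound on cycle durations. In particular, $t_n\to\infty$.

By (14), all sufficiently late cycles are quiet. At most $L-1$ of these are rejected, because $i$ cannot leave $i_*$. Eventually every cycle passes and $\ell_n=\ell_{\min}$. The last two bounds in (15) now follow from (16) and (14).

*Step 2) Ultimate Attitude Error:* Assume $\rho_q+\varepsilon<1$, since otherwise there is nothing to prove. Eventually $\|\tilde q\|\le\rho_q+\varepsilon/4$, so $\tilde q_0$ has constant sign. Replacing $Q$ and $\tilde Q$ by their negatives leaves the estimates unchanged. We may thus take $\tilde q_0>0$.

During one cycle, $Q_d$ moves by at most $\vartheta^2/2$. Hence late cycles satisfy

$$\|Q_e(t)-Q_e(t_n)\|\le4\vartheta,\qquad\|Q_e(t_{n+1})-Q_e(t_n)\otimes\exp(\vartheta b)\|\le3\vartheta^2. \tag{17}$$

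Suppose $\|q_e(t_n)\|\ge\bar q:=\rho_q+\varepsilon/2$. From $\hat Q_e=Q_e\otimes\tilde Q^{-1}$, at time $t_n$,

$$q_e^T\hat q_e\ge\|q_e\|\big(\tilde q_0\|q_e\|-|q_{e0}|\|\tilde q\|\big)\ge\|q_e\|\big(\|q_e\|-\|\tilde q\|\big)\ge\varepsilon^2/8.$$

The middle inequality is $\sin(a-a')\ge\sin a-\sin a'$ for $0\le a'\le a\le\pi/2$. Since $b$ is within $\vartheta$ of $-\hat q_e/\|\hat q_e\|$, we get $-q_e^Tb\ge\varepsilon^2/8-\vartheta$. The scalar part of (17) then gives

$$q_{e0}(t_{n+1})-q_{e0}(t_n)\ge-\vartheta q_e^Tb-4\vartheta^2\ge\vartheta\varepsilon^2/40. \tag{18}$$

The set $\|q_e\|<\bar q$ consists of two caps, about $\mathbf 1$ and $-\mathbf 1$. By (18), the samples $Q_e(t_n)$ either remain in the negative cap or reach the positive cap. In the second case they subsequently stay within $4\vartheta$ of the positive cap. Indeed, one step moves at most $4\vartheta$, and (18) applies after every exit. In both cases, (17) gives $\limsup\|q_e\|\le\bar q+8\vartheta\le\rho_q+\varepsilon$. ∎

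**Remark 3.2:** The square root in (14) cannot be improved if some $\mathcal V_S$ is a plane. In a constant mode $\nu$, (4) and $\|f(h)\|\le\|J\|\|\omega\|^2$ show that every bounded solution has $\limsup\|\omega\|\ge\sqrt{\rho_d/\|J\|}$. For a constant reference, exact estimates, and fixed $\varepsilon$, the rate bound in (15) therefore has the optimal order in $\rho_d$.

**Remark 3.3:** Theorem 3.2 removes the full-actuation and diagnosis assumptions of [4], but its controller is time-varying and switched. The constants come from successive large-parameter choices and may be very large. As in the theory of [4], saturation is not modeled and unwinding is not excluded.

## IV. Examples

*Three pairs on the principal axes.* Let $D=I_3$, let $J$ be diagonal with moments satisfying the triangle inequalities, and allow any one pair to be out at each instant. The three coordinate planes have no common axis, so (C2) fails. For a triaxial body, each mode is nevertheless controllable and is tolerable by itself.

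The obstruction can be evaluated. Repeat Steps 3 and 4 of the proof of Theorem 3.1 with $H=\max_j|\omega_j|$ and $\sigma=\pm\omega_i$, ending a phase when $H=\kappa\sigma$. While $\|q\|\le\varepsilon$, (1)–(2) give

$$\pm2\dot q_i\ge\big(\sqrt{1-\varepsilon^2}-\sqrt2\kappa\varepsilon\big)\sigma,\qquad\dot\sigma\ge-\kappa^2\sigma^2.$$

When the coefficient in parentheses is positive, each phase multiplies $H$ by at least

$$\Gamma=\kappa\, e^{-4\kappa^2\varepsilon/(\sqrt{1-\varepsilon^2}-\sqrt2\kappa\varepsilon)}.$$

For $\varepsilon=\sin2^\circ$ and $\kappa=2$, $\Gamma>1.07$. Every causal strategy can therefore be forced beyond 4 deg of pointing error at arbitrarily late times, for every $\rho_d>0$. For a tolerance of 0.1 deg, $\kappa=12$ gives $\Gamma>7$. Each switch then multiplies the largest rate component at least sevenfold until the tolerance is violated.

*Minimum redundancy.* Suppose any $n_f$ pairs may be out at each instant. Condition (C1) requires $m\ge n_f+2$. If $m=n_f+2$, it requires pairwise nonparallel directions. Condition (C2) then forces them to be coplanar, because three independent directions give three planes with no common axis. Condition (C3) excludes only a plane normal to a symmetry axis. On a triaxial body, the minimum is therefore $n_f+2$, attained exactly by the planar layouts with pairwise nonparallel directions.

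*One reliable pair.* Suppose $d_1$ always works and at least one other pair works at each instant. If no other direction is parallel to $d_1$ and no plane $\mathrm{span}\{d_1,d_j\}$ is circular, the family is tolerable. In particular, making any one pair reliable repairs the first example on a triaxial body.

## V. Conclusion

For a rigid spacecraft with unrestricted command torques, conditions (C1)–(C3) characterize the arbitrarily switching failures that permit arbitrarily accurate pointing under disturbances. When they fail, exact states and exact diagnosis do not help. When they hold, global practical tracking needs only an observer satisfying Assumption 2.3. The best accuracy under a prescribed torque limit is not determined here.

## Appendix A: Proof of Lemma 2.1

(a) Choose an oriented orthonormal basis of $\nu^\perp$ that diagonalizes the restriction of $h^TJ^{-1}h$, with eigenvalues $\beta_1,\beta_2$. On this plane, $\nu^Tf=(\beta_2-\beta_1)h_1h_2$.

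(b) Let $J^{-1}w=\lambda w$. Then $J^{-1}$ preserves $w^\perp$, so $f(w)=0$ and $f(z)$ is parallel to $w$. Expansion gives the claim with $Az=w\times(J^{-1}-\lambda I_3)z$.

(c) Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $J^{-1}$. By eigenvalue interlacing, a plane is circular exactly when $h^TJ^{-1}h=\lambda_2\|h\|^2$ on it. In principal coordinates this reads

$$(\lambda_3-\lambda_2)h_3^2=(\lambda_2-\lambda_1)h_1^2,$$

which gives the stated planes. For a triaxial body and $w=w_2$, the map $A$ is invertible on $w^\perp$. Thus $z\mapsto\nu^TAz$ is nonzero, and by (a) it vanishes when $\nu^Tz=0$. It therefore equals $\alpha\nu^Tz$ with $\alpha\ne0$. For a symmetry axis $\nu$, we have $J^{-1}h\in\mathrm{span}\{h,\nu\}$, so $\nu^Tf=0$. ∎

## Appendix B: Proof of Lemma 3.2

Let $\phi\ge0$ be a smooth function supported in $(0,1)$ with integral one. If $\mathcal N$ is empty, (9)–(10) impose nothing. Collapse the vertices of the cube $[-R,R]^3$ rapidly to the origin, and then let them follow $2\vartheta\phi(t)Jb$. Henceforth assume $\mathcal N\ne\emptyset$.

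*Step 1) Frames:* Call $X=(x_\nu)_{\nu\in\mathcal N}$ a *frame* if $\nu^Tx_\nu\ge\nu^Tx_{\nu'}$ for all $\nu,\nu'$. It is *strict* if the inequalities are strict for $\nu'\ne\nu$. Its *level* at $\nu$ is $\nu^Tx_\nu$. Translates and nonnegative combinations of frames are frames. A combination is strict if a strict frame has positive weight in it. The frame $B=(\nu)_{\nu\in\mathcal N}$ is strict, with all levels equal to one.

A *path* is a continuous, piecewise $C^1$ family of strict frames satisfying (10). Its *cost* is $\int\max_\nu\|x_\nu\|\,dt$. By (3), a path of small cost produces little rotation for every selection.

If $X,X'$ are strict and every level of $X'$ exceeds the corresponding level of $X$, the segment from $X$ to $X'$ is a path when traversed fast enough. We call it a *free move*. Its cost can be made arbitrarily small.

Begin with a free move from $2RB$ to $3RB$. Add eight curves that start at the vertices of $[-R,R]^3$ and move straight to the origin during this move. Afterward, keep them at the mean of the $x_\nu$. They are continuous because $\mathcal N=-\mathcal N$, and they respect (9). It remains to construct a suitable path starting at $3RB$.

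*Step 2) The Case Where $\mathcal W$ Contains No Principal Axis:* By (C3), no circular plane occurs. Choose a unit $w\in\mathcal W$. Then $\mathcal N\subset w^\perp$ and $0\ne f(w)\in w^\perp$. We first prove the following *reset* property.

> For any $h^*\in\mathbb R^3$ and $r>0$, every strict frame can be joined to $h^*+rB$ by a path of arbitrarily small cost.

Measure angles about $w$ so that $f(w)$ has angle $\pi/2$. List the normals with $\nu^Tf(w)\ge0$ as $\nu_1,\dots,\nu_k$, with angles $0\le\theta_1<\dots<\theta_k\le\pi$. Put $\mathcal N_j=\{\nu_j\}$ for $j\le k$, and let $\mathcal N_{k+1}$ contain the remaining normals.

By Lemma 2.1(a), the set where $\nu_j^Tf<0$ is a nonempty, open, symmetric cone in $\nu_j^\perp$. It therefore contains a vector $a_j=w\times\nu_j+v_jw$. For $i<j$, we have $\nu_i^Ta_j=-\sin(\theta_j-\theta_i)\le0$. With $a_{k+1}=w$, we obtain, for $1\le j\le k+1$,

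$$\begin{aligned}&\nu^Ta_j=0\ \text{ and }\ \nu^Tf(a_j)<0&&\text{for }\nu\in\mathcal N_j,\\&\nu^Ta_j\le0&&\text{for }\nu\in\mathcal N_i,\ i<j.\end{aligned} \tag{19}$$

We need two auxiliary frames for each $j$.

Let $G_j$ have the entry $a_j$ when $\nu\in\mathcal N_j$ or $\nu^Ta_j>0$, and the entry zero otherwise. This is a frame with nonnegative levels. By (19), its levels vanish on $\mathcal N_j$, and its entries vanish on the earlier classes.

For $j\le k$, let the entry of $Z_j$ at $\nu$ maximize $\nu^Tz$ over

$$\{z:\|z\|\le1,\ \nu_i^Tz\le0\text{ for }i\le j\}.$$

This is a frame whose levels vanish on $\mathcal N_1,\dots,\mathcal N_j$. Every other normal has angle in $(\theta_j,2\pi)$, so it lies outside the cone generated by $\nu_1,\dots,\nu_j$. Its level is therefore positive by Farkas' lemma. Put $Z_{k+1}=0$.

Set $r_0=r/(2k+4)$. We visit frames

$$X_j=h^*+Y_j+(2j+1)r_0B,\qquad j=0,\dots,k+1,$$

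where $Y_j$ is a frame with zero levels on $\mathcal N_1,\dots,\mathcal N_j$. A free move reaches $X_0$ if $Y_0$ is a large multiple of $B$.

From $X_{j-1}$, make a free move to $X_{j-1}+\lambda G_j+r_0B$. Then move linearly, in time $T_j/\lambda^2$, to $X_j$ with

$$Y_j=R_jZ_j+\lambda G_j.$$

The level increments $\Delta_\nu$ along this segment do not depend on $\lambda$. Since $f$ is quadratic, (10) holds on the segment for all large $\lambda$ provided that

$$\Delta_\nu/T_j>\nu^Tf\big((G_j)_\nu\big)\quad\text{for all }\nu\in\mathcal N. \tag{20}$$

On the earlier classes, $\Delta_\nu=r_0$ and the right side is zero. On $\mathcal N_j$, the right side is negative and $\Delta_\nu$ does not depend on $R_j$, so (20) holds for large $T_j$. With $T_j$ fixed, a large $R_j$ gives (20) on the later classes. The segment has size $O(\lambda)$ and duration $O(\lambda^{-2})$, so its cost tends to zero as $\lambda\to\infty$. We fix $\lambda$ before proceeding to the next $j$.

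All levels of $Y_{k+1}$ vanish. A last free move therefore reaches $h^*+rB$, which proves the reset property.

Now put $h^*=2\vartheta Jb$ and $\bar f=\max_{\|x-h^*\|\le1}\|f(x)\|$, and take an integer $n\ge1+\bar f$. Reset to $h^*+B/n$, and follow the path

$$h^*+(1/n+\bar ft)B,\qquad0\le t\le1/n.$$

Perform these two operations $n$ times, and finally reset to $\eta B$. Compare any selection with the function equal to $h^*$ on the $n$ displayed intervals and zero elsewhere. Their $L^1$ distance is at most $(1+\bar f)/n$ plus the costs of the resets and the initial move, so it can be made arbitrarily small. The comparison function generates the attitudes $\exp(s\vartheta b)$, $0\le s\le1$. The lemma follows from (3).

*Step 3) The Case Where $\mathcal W$ Contains a Principal Axis:* Let $w\in\mathcal W$ be a unit principal axis, chosen to be the intermediate axis if a circular plane occurs. Again $\mathcal N\subset w^\perp$. We first find smooth functions $c:[0,T]\to\mathbb R^3$ and $r:[0,T]\to(0,\infty)$ with these properties:

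- $c(0)=c(T)=0$ and $r(0)=4R$, while $r(T)$ and $\int r$ are as small as desired.
- The attitude $P_c$ generated by $J^{-1}c$ stays within $\vartheta+\eta/2$ of $\mathbf 1$ and ends at $\exp(\vartheta b)$.
- If a circular plane $\nu^\perp$ occurs, then

$$\nu^Tc=0,\qquad\dot r>\alpha(w^Tc)\,r. \tag{21}$$

Replacing $(c(t),r(t))$ by $(\lambda c(\lambda t),r(\lambda t))$ divides $\int r$ by $\lambda$ and preserves the other properties, so that integral needs no further attention. Without a circular plane, take $c=2\vartheta\phi Jb$ on $[0,1]$ and any smooth positive $r$ with the required endpoint values.

Otherwise, by (C3), exactly one circular plane occurs. On $\mathbb S^3\times\mathbb R$, consider the left-invariant driftless system

$$\dot P_c=\tfrac12P_c\otimes[0,(J^{-1}c)^T]^T,\qquad\dot\chi=\alpha w^Tc,\qquad c\in\nu^\perp.$$

Its Lie algebra projects onto $(\mathbb R^3,\times)$, since two independent vectors generate that algebra. Its brackets therefore span $\mathbb R^3\times\{0\}$. The input $c=w$ has nonzero last component, so the system is bracket generating.

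The Rashevskii–Chow theorem [15] states that a bracket-generating driftless system with inputs of both signs joins any two points of a connected manifold by piecewise constant controls. Apply it in $\{\|P_c-\mathbf 1\|<\vartheta+\eta/2\}\times\mathbb R$ to join $(\mathbf 1,0)$ to $(\exp(\vartheta b),-N)$, with $N$ large. Reparametrizing each piece by a bump function makes $c$ smooth on $[0,1]$ and zero at both ends. Then $r(t)=4Re^{t+\chi(t)}$ satisfies (21), and $r(1)=4Re^{1-N}$ is as small as desired.

It remains to enforce (10) in the noncircular modes. For each such $\nu$, Lemma 2.1(a) and (b) give a multiple $s_\nu$ of $w\times\nu$ with $\nu^TAs_\nu=-1$. For circular modes, put $s_\nu=0$. Define

$$F_\nu(t,\varphi)=\nu^Tf\big(c+r\nu+(Mw+\kappa s_\nu)\cos\varphi\big).$$

Its mean over $\varphi$ is

$$\bar F_\nu(t)=\begin{cases}\nu^Tf(c+r\nu)-M\kappa/2,&\nu^\perp\text{ noncircular},\\ \alpha(w^Tc)\,r,&\nu^\perp\text{ circular}.\end{cases}$$

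The function $\Phi_\nu(t,\varphi)=\int_0^\varphi(F_\nu-\bar F_\nu)\,d\varphi'$ is smooth and periodic in $\varphi$. Put

$$x_\nu=c+r\nu+(Mw+\kappa s_\nu)\cos\Omega t+\Omega^{-1}\Phi_\nu(t,\Omega t)\,\nu. \tag{22}$$

Since $w$ is normal to all of $\mathcal N$ and $\nu^Ts_\nu=0$,

$$\nu^T(x_\nu-x_{\nu'})=r(1-\nu^T\nu')-\kappa\,\nu^Ts_{\nu'}\cos\Omega t+O(1/\Omega),$$

$$\nu^T\dot x_\nu-\nu^Tf(x_\nu)=\nu^T\dot c+\dot r-\bar F_\nu+O(1/\Omega).$$

Choose $\kappa>0$ small, then $M$ large, and then $\Omega$ large. The first identity gives (9). The second gives (10), by the choice of $M$ in noncircular modes and by (21) in circular modes.

With these choices, every selection lies within $2r(t)$ of $c+Mw\cos\Omega t$. The attitude

$$P_c(t)\otimes\exp\Big(\frac{M\sin\Omega t}{2\Omega}J^{-1}w\Big)$$

has angular velocity $J^{-1}(c+Mw\cos\Omega t)+O(1/\Omega)$. By (3), every selection therefore generates an attitude within $\|J^{-1}\|\int r+O(1/\Omega)$ of $P_c$.

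The levels of (22) start at $4R$ and end at $r(T)+O(1/\Omega)$. Free moves from $3RB$ at the start and to $2r(T)B$ at the end complete the required path. ∎

## References

[1] W. Cai, X. H. Liao, and Y. D. Song, "Indirect robust adaptive fault-tolerant control for attitude tracking of spacecraft," *J. Guid. Control Dyn.*, vol. 31, no. 5, 2008.

[2] Q. Shen, D. Wang, S. Zhu, and E. K. Poh, "Inertia-free fault-tolerant spacecraft attitude tracking using control allocation," *Automatica*, vol. 62, 2015.

[3] A. H. J. de Ruiter, "Observer-based adaptive spacecraft attitude control with guaranteed performance bounds," *IEEE Trans. Autom. Control*, vol. 61, no. 10, 2016.

[4] H. Gui, "Observer-based fault-tolerant spacecraft attitude tracking using sequential Lyapunov analyses," arXiv:2009.06241, 2020.

[5] P. E. Crouch, "Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models," *IEEE Trans. Autom. Control*, vol. 29, no. 4, 1984.

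[6] H. Krishnan, M. Reyhanoglu, and H. McClamroch, "Attitude stabilization of a rigid spacecraft using two control torques: A nonlinear control approach based on the spacecraft attitude dynamics," *Automatica*, vol. 30, no. 6, 1994.

[7] J.-M. Coron and E.-Y. Keraï, "Explicit feedbacks stabilizing the attitude of a rigid spacecraft with two control torques," *Automatica*, vol. 32, no. 5, 1996.

[8] P. Morin and C. Samson, "Time-varying exponential stabilization of a rigid spacecraft with two control torques," *IEEE Trans. Autom. Control*, vol. 42, no. 4, 1997.

[9] S. Martínez, J. Cortés, and F. Bullo, "Analysis and design of oscillatory control systems," *IEEE Trans. Autom. Control*, vol. 48, no. 7, 2003.

[10] H. Gui, G. Vukovich, and S. Xu, "Attitude tracking of a rigid spacecraft using two internal torques," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 51, no. 4, 2015.

[11] Y. Yoshimura and H. Kojima, "Optimization of fault-tolerant thruster configurations for satellite control," arXiv:2609.27839.

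[12] S. Sukumar and M. R. Akella, "Stabilizing controllers for multi-input, singular control gain systems," arXiv:1410.4408, 2014.

[13] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[14] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, no. 12, 1986.

[15] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.
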